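# Union Properties and a Trichotomy of Domains for Reliable Inference of Recursive Real-Valued Functions

Claude

*Autonomous unpublished manuscript*

Hirowatari, Hirata, Miyahara and Arikawa proved that the criteria RealRefEx and RealRelEx, for refutable and reliable inference of recursive real-valued functions, are closed under finite union. They also compared them with RealEx, RealFin and RealNum!, leaving two regions undecided. We show that RealRelEx is exactly the closure of RealRefEx under effective infinite unions. We then show that both undecided regions are nonempty, and we determine the whole comparison on every possible domain. Exactly three patterns occur, and real-analytic functions witness all the separations. In particular, RealEx is closed under union on a domain if and only if the domain is a finite union of compact rational intervals.

## 1. Introduction

A measurement of a real quantity yields an interval rather than a number. A learner who tries to identify a law $y=h(x)$ therefore sees only boxes that meet the graph of $h$. Inductive inference of *recursive real-valued functions* [1, 6] adapts Gold's model [5] to such data. Its basic criteria are RealEx (identification in the limit), RealFin (finite identification) and RealNum! (recursive enumerability).

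Two further criteria govern the behavior of a learner on targets that it cannot identify. A *reliable* learner must not converge on them, and a *refuting* learner must announce its failure. For functions on the natural numbers, reliability goes back to Blum and Blum [4] and to Minicozzi [10], who proved closure under recursively enumerable unions. Jain, Kinber, Wiehagen and Zeugmann [9] gave union theorems and characterizations for several kinds of refutation. Ordinary identification in the limit is not closed under union [3, 4].

For real-valued functions, Hirowatari and Arikawa [6] showed that recursively enumerable classes need not be inferable, although those on a fixed rational interval are. On a fixed closed rational interval, inference in the limit coincides with consistent inference [6] and with finite prediction [7].

Hirowatari, Hirata, Miyahara and Arikawa [8] introduced RealRefEx and RealRelEx and proved that both are closed under finite union. Together with RealFin and RealNum!, these criteria divide RealEx into twelve regions. Ten were shown in [8] to be nonempty. The remaining two are

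$$(\mathrm{RealFin}\cap\mathrm{RealNum!})\setminus\mathrm{RealRelEx},$$

$$(\mathrm{RealEx}\cap\mathrm{RealNum!})\setminus(\mathrm{RealRelEx}\cup\mathrm{RealFin}).$$

In this paper we strengthen both the union theorem and the comparison. First, we show that the reliably inferable classes are precisely the effective unions of refutably inferable classes. They are closed under unions over $\Sigma^0_2$ index sets, but not over $\Pi^0_2$ index sets (Theorem 1).

Our main result classifies domains. A domain has *type I* if it is a finite union of compact rational intervals. Any other domain has *type II* if the sizes of its gaps can be effectively bounded from below, in the sense of Definition 2, and *type III* otherwise. For example, $[0,1]$ has type I, the real line has type II, and $(0,1)$ has type III. The type determines the entire comparison, as shown in **Table 1** (Theorem 4). Moreover, RealEx itself is closed under union exactly on domains of type I (Theorem 2).

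**Table 1** The types of domain $S$ for which each region contains a class of functions with domain $S$. The bold entries are the regions left open in [8].

| | RealFin and RealNum! | RealFin only | RealNum! only | neither |
|---|---|---|---|---|
| RealRefEx | I, II, III | I, II, III | I, II, III | I, II, III |
| RealRelEx ∖ RealRefEx | I, II, III | I, II, III | I, II, III | I, II, III |
| RealEx ∖ RealRelEx | **III** | II, III | **III** | II, III |

Several of our tools are classical: identification by enumeration [5], locking sequences [4], Minicozzi's union argument [10], and the diagonal method of the non-union theorem [3, 4]. Theorem 1 is a real-valued relative of the characterizations in [4, 9] and of the topological description of verifiability in the limit [2]. The main new step is Lemma 13, which extracts a recursive bound on the gaps of a domain from a reliable learner.

## 2. Recursive Real-Valued Functions

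We write $N$, $Q$ and $R$ for the natural, rational and real numbers, and r.e. for recursively enumerable. A *segment* is an interval $[a,b]$ with rational $a<b$. A *block* is a nonempty finite union of segments. A *box* is a product $I\times I'$ of segments, with *base* $I$ and *side* $I'$. The length of $I$ is $|I|$.

The following is the definition of [8], written in terms of segments.

**Definition 1** An *algorithm* for $h:S\to R$ is a program $A$ from segments to segments, with halting set $\mathrm{Dom}(A)$, that satisfies these conditions.

1. $\mathrm{Dom}(A)$ is closed under subsegments and has union $S$. Each interior point of $S$ is interior to a member of $\mathrm{Dom}(A)$.
2. $h(I)\subseteq A(I)$ for all $I\in\mathrm{Dom}(A)$.
3. If $x\in I_n\in\mathrm{Dom}(A)$ and $|I_n|\to0$, then $|A(I_n)|\to0$.

A function that has an algorithm is a *recursive real-valued function*. Unless stated otherwise, functions are of this kind and have nonempty domain. A *domain* is the domain of such a function. A *class on $S$* is a set of functions with domain exactly $S$. A function is *analytic* if it is real-analytic on the interior of its domain.

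On a block, computability has its usual meaning of effective uniform approximation [12], and it implies continuity.

**Lemma 1**

1. *From an algorithm for $h:S\to R$ we can enumerate the blocks contained in $S$, and those contained in its interior. We can compute $h$ on each of them.*
2. *Let $K_0\subseteq K_1\subseteq\cdots$ be a recursive sequence of blocks such that each segment in $S=\bigcup_tK_t$ lies in some $K_t$. If a map $h:S\to R$ is computable on $K_t$ uniformly in $t$, then an algorithm for $h$ can be found effectively.*

*Proof.* If $x\in S$ is not an interior point, then all segments in $S$ that contain $x$ lie on the same side of $x$. We use this in both parts.

(1) Let $J\subseteq S$ be a segment and $\varepsilon>0$. For $x\in J$, all sufficiently short subsegments $I\ni x$ of $J$ belong to $\mathrm{Dom}(A)$ and satisfy $|A(I)|<\varepsilon$. By compactness, finitely many such segments cover $J$. Searching for these covers verifies $J\subseteq S$ and computes $h$ on $J$. A segment lies in the interior of $S$ iff it lies in the interior of a segment contained in $S$.

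(2) On input $J$, wait for a $t$ with $J\subseteq K_t$. Then output a segment that contains $h(J)$ and has length at most $\operatorname{diam}h(J)+|J|$. Conditions 1 and 2 of Definition 1 are immediate. For each $x\in S$, all sufficiently short segments in $S$ containing $x$ lie in a single $K_t$, which gives condition 3. □

**Definition 2** A *gap function* for a domain $S$ is a total recursive map $\gamma$ from segments to nonnegative rationals such that:

- if $\gamma(J)=0$, then $J\subseteq S$;
- if $\gamma(J)>0$, then $J$ contains a segment of length $\gamma(J)$ that is disjoint from $S$.

The domain has *type I* if it is a block, *type II* if it has a gap function but is not a block, and *type III* if it has no gap function.

A gap function gives the size of a gap but not its position. Every block has a gap function, so the three types partition the domains.

## 3. Inductive Inference of Recursive Real-Valued Functions

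This section recalls the criteria of [8]. An *example* of $h$ is a box that meets its graph. A *presentation* of $h$ is an infinite sequence of examples in which each point of the graph belongs to arbitrarily small terms.

An *inductive inference machine* (IIM) is a recursive map on finite sequences of boxes. Each value is a conjecture, the symbol $?$ for no conjecture, or the refutation symbol $\bot$. As in [8], every conjecture is an algorithm for some recursive real-valued function. By the usual slowing down of computations, we take IIMs to be total.

**Definition 3** An IIM $M$ *infers* $h$ if, on every presentation of $h$, it converges to an algorithm for an extension of $h$. The set of these $h$ is $\mathrm{RealEx}(M)$.

- $M$ is *reliable* if it converges to an algorithm on no presentation of a function outside $\mathrm{RealEx}(M)$.
- $M$ is *refuting* if it never outputs $\bot$ on presentations of members of $\mathrm{RealEx}(M)$, while on each presentation of any other function it eventually outputs $\bot$ and then repeats it forever.

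A class belongs to RealEx, RealRelEx or RealRefEx if all its members are inferred by one IIM, one reliable IIM or one refuting IIM, respectively. It belongs to RealFin if some IIM infers it while making only one conjecture on each presentation of a member. It belongs to RealNum! if it is the set of functions given by a recursive sequence of algorithms.

The time of refutation may depend on the presentation, as it does in the proofs of [8]. Reliability and refutation always refer to targets on all domains. Every refuting IIM is reliable, and all the criteria except RealNum! are closed under subclasses.

In [8], an enumeration may also list extensions of the members of a class. For classes on a fixed domain $S$ this changes nothing, since restriction to $S$ is effective by Lemma 1.

**Definition 4** A function *hits* a box if its graph meets the interior of the box. A *full presentation* of $h$ is a sequence whose terms are exactly the boxes hit by $h$. A box $I\times I'$ is a *conflict box* of a program $A$ if $A(I)$ halts and is disjoint from $I'$.

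A full presentation is a presentation, and every finite sequence of boxes hit by $h$ extends to one.

**Lemma 2**

1. *If $h$ hits $B$, then its graph lies in the interior of $B$ over some segment contained in the interior of $\operatorname{dom}h$.*
2. *The boxes hit by $h$ can be enumerated from an algorithm for $h$, and also from any presentation of $h$.*
3. *Let $A$ be an algorithm for $\psi$. No restriction of $\psi$ hits a conflict box of $A$. If $h$ hits no conflict box of $A$, then $h=\psi$ on every segment contained in both domains.*

*Proof.* Each point of $\operatorname{dom}h$ lies in a segment on which $h$ is continuous. This gives (1) and, with Lemma 1, the first half of (2). For the second half, $h$ hits $B$ iff some term of the presentation lies in the interior of $B$.

The first claim of (3) is immediate. If $h$ and $\psi$ differ on a common segment, they differ at an interior point $x$ of it. A short segment $I$ around $x$ then satisfies $h(x)\notin A(I)$, so $h$ hits a conflict box with base $I$. □

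## 4. Examples and Properties of Inferable Classes

We first describe refutability and reliability without reference to presentations. We then construct the classes needed in Section 5, and close the section with the union theorems.

### 4.1 Tests and Covers

**Definition 5** A *test* is an r.e. set $W$ of finite sets of boxes. A function *fails* $W$ if it hits every box of some $F\in W$, and *passes* $W$ otherwise. The set of functions that pass is $\mathrm{Pass}(W)$.

Let $A$ be an algorithm for $\psi$. The pair $(A,W)$ is *sound* if every member of $\mathrm{Pass}(W)$ is a restriction of $\psi$. A *cover* of a class $\mathcal T$ is a recursive sequence of sound pairs $(A_k,W_k)$ with $\mathcal T\subseteq\bigcup_k\mathrm{Pass}(W_k)$.

By Lemma 2, failure of a test is detected in finite time on any presentation. Every function fails a test that contains $\emptyset$.

**Lemma 3** *$\mathcal T\in\mathrm{RealRefEx}$ iff there is a test $W$ with $\mathcal T\subseteq\mathrm{Pass}(W)$ and $\mathrm{Pass}(W)\in\mathrm{RealEx}$.*

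*Proof.* Let $M$ be refuting. For each $\tau$ with $M(\tau)=\bot$, put the set of terms of $\tau$ into $W$. Then $h$ fails $W$ iff $M$ outputs $\bot$ on some full presentation of $h$. Hence $\mathrm{Pass}(W)=\mathrm{RealEx}(M)$.

Conversely, copy the conjectures of an IIM for $\mathrm{Pass}(W)$ until failure of $W$ is detected, and output $\bot$ from then on. □

**Lemma 4** *From any IIM $M$ we can effectively find a recursive sequence of pairs, each consisting of an algorithm and a test, that is a cover of $\mathrm{RealEx}(M)$ whenever $M$ is reliable.*

*Proof.* Enumerate all $(\tau,K)$ such that:

- $\tau$ is a finite sequence of boxes and $A=M(\tau)$ is an algorithm, say for $\psi$;
- $K$ is a block in the interior of $\operatorname{dom}\psi$;
- $\psi|_K$ hits every term of $\tau$.

For each of them list $(A,W)$, where $W$ consists of the following sets:

(a) $\{B\}$, for each conflict box $B$ of $A$;

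(b) each finite $F$ for which there is a finite sequence $\rho$ with $M(\tau\rho)\ne A$, every term of $\rho$ being in $F$ or hit by $\psi|_K$.

To keep the sequence infinite, insert dummy pairs with test $\{\emptyset\}$.

Suppose that $M$ is reliable. To prove soundness, let $g$ pass $W$ and let $J\subseteq\operatorname{dom}g$ be a segment. Each point of $J\cap K$ lies in a subsegment of $J$ contained in $\operatorname{dom}\psi$. So $g=\psi$ on $J\cap K$, by (a) and Lemma 2. By Lemma 1, $u=g|_J\cup\psi|_K$ is therefore a recursive real-valued function.

Take a full presentation of $u$ that starts with $\tau$. Each term is hit by $g$ or by $\psi|_K$. Since $g$ passes the sets in (b), $M$ keeps the conjecture $A$ forever after $\tau$. By reliability, $\psi$ extends $u$, and hence extends $g|_J$. As $J$ was arbitrary, $\psi$ extends $g$.

Now let $h\in\mathrm{RealEx}(M)$. There is a finite sequence $\tau$ of boxes hit by $h$ such that $M(\tau\rho)=M(\tau)$ for all finite sequences $\rho$ of such boxes. Otherwise we could alternately force a change of output and append the next box hit by $h$, obtaining a full presentation on which $M$ diverges.

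For this $\tau$, the value $M(\tau)$ is an algorithm for an extension $\psi$ of $h$. By Lemma 2, choose a block $K$ in the interior of $\operatorname{dom}h$ such that $h|_K$ hits every term of $\tau$. Then $(\tau,K)$ is enumerated. Since $\psi|_K=h|_K$, the choice of $\tau$ shows that $h$ passes the sets in (b). It passes those in (a) because $\psi$ extends it. □

**Lemma 5** *Every class that has a cover belongs to $\mathrm{RealRelEx}$.*

*Proof.* Pad the algorithms $A_k$ so that they are distinct programs. Start with the conjecture $A_0$, and move from $A_k$ to $A_{k+1}$ when the data read so far reveal failure of $W_k$.

If the target passes some test, the machine converges on every presentation to $A_k$ for the least such $k$. This conjecture is correct by soundness. Otherwise the machine changes its conjecture infinitely often on every presentation. □

### 4.2 Enumerable Classes

Parts (1) and (3) of the next lemma are standard enumeration arguments. For rational intervals, (1) is in [6].

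**Lemma 6** *Let $\mathcal T$ be a class on $S$.*

1. *If $\mathcal T\in\mathrm{RealNum!}$, then $\mathcal T\in\mathrm{RealEx}$.*
2. *If $\mathcal T\in\mathrm{RealNum!}$ and $S$ has a gap function, then $\mathcal T\in\mathrm{RealRelEx}$.*
3. *If $\mathcal T\in\mathrm{RealEx}$ and $K\subseteq S$ is a block, then $\{h|_K:h\in\mathcal T\}$ is contained in an r.e. class on $K$.*

*Proof.* For (1) and (2), let $A_0,A_1,\ldots$ enumerate $\mathcal T$, with $A_k$ computing $\psi_k$.

(1) Conjecture each $A_k$ in turn until the target is seen to hit one of its conflict boxes. By Lemma 2, this converges to the first correct algorithm.

(2) Put into $W_k$ the singletons of all conflict boxes of $A_k$. In addition, cut each segment $J$ with $\gamma(J)>0$ into equal segments $J_1,\ldots,J_l$ of length at most $\gamma(J)/2$, and put into $W_k$ the sets

$$\{J_1\times[-m,m],\ldots,J_l\times[-m,m]\}\qquad(m=1,2,\ldots).$$

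One of the $J_j$ is disjoint from $S$, so $\psi_k$ passes $W_k$.

Suppose that $g$ passes $W_k$ and that $J\subseteq\operatorname{dom}g$ is a segment. Since $g$ is bounded on $J$, we must have $\gamma(J)=0$. Thus $J\subseteq S$, and $g=\psi_k$ on $J$ by Lemma 2. So the pairs $(A_k,W_k)$ form a cover, and Lemma 5 applies.

(3) Enumerate all conjectures of an IIM for $\mathcal T$. By Lemma 1 we can select those whose domain contains $K$ and restrict them to $K$. □

Let $\mathcal Q$ be the r.e. class on $R$ of rational functions with rational coefficients and no real pole. Put $\mathcal Q_S=\{r|_S:r\in\mathcal Q\}$.

**Lemma 7** *The class of all restrictions of members of $\mathcal Q$ belongs to $\mathrm{RealRelEx}$.*

*Proof.* Pair an algorithm for each $r\in\mathcal Q$ with the test consisting of the singletons of its conflict boxes. Since $r$ is total, Lemma 2 shows that exactly the restrictions of $r$ pass. Apply Lemma 5. □

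### 4.3 Constant Functions

Fix a domain $S$ and a recursive enumeration $I_0,I_1,\ldots$ of all segments contained in $S$. Put $L_t=I_0\cup\cdots\cup I_t$.

We identify a number with the corresponding constant function on $S$. Fix a set $V\subseteq N$ that is not r.e., and let

$$\mathcal X=\{-1\}\cup\{-1-2^{-n}:n\in N\},\qquad \mathcal Y=\{-3-n:n\in V\}.$$

Let $\mathcal C$ consist of the midpoints of the open intervals removed from $[0,1]$ in the construction of the middle-third Cantor set.

**Lemma 8** *$\{0\}\cup\mathcal X\cup\mathcal Y\in\mathrm{RealRefEx}$ and $\mathcal X\notin\mathrm{RealFin}$.*

*Proof.* Let $C$ be the closed set consisting of the integers and the numbers $-1-2^{-n}$. Form a test from all pairs of boxes with disjoint sides and all singletons of boxes whose side misses $C$. The functions that pass are the constants with value in $C$, on arbitrary domains. Lemmas 7 and 3 give the first claim.

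A finite learner for $\mathcal X$ makes its conjecture after finitely many terms of a full presentation of $-1$. For large $n$ these boxes are also hit by $-1-2^{-n}$, and the learner fails on that function. □

**Lemma 9** *$\mathcal C\in(\mathrm{RealFin}\cap\mathrm{RealNum!}\cap\mathrm{RealRelEx})\setminus\mathrm{RealRefEx}$.*

*Proof.* The class is r.e., and it is reliably inferable by Lemma 7. A finite learner waits for an example whose side lies in a removed interval and outputs the midpoint of that interval.

Suppose that $\mathcal C\subseteq\mathrm{Pass}(W)\in\mathrm{RealEx}$. Finitely many boxes hit by a constant are hit by all nearby constants, and every point of the Cantor set is a limit of midpoints. Hence all recursive points of the Cantor set pass $W$.

By Lemma 6(3), these points all occur in one uniformly recursive sequence of reals $a_0,a_1,\ldots$. Descend through the Cantor construction, choosing at step $n$ one of the two subintervals that is verified not to contain $a_n$. This gives a recursive point of the Cantor set outside the sequence, a contradiction. So $\mathcal C\notin\mathrm{RealRefEx}$ by Lemma 3. □

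### 4.4 Analytic Functions

Our diagonal functions will be limits of members of $\mathcal Q$, built by successive approximation in the manner of Runge. For a block $K$, let $\widehat K$ be the union of the closed complex discs whose diameters are the components of $K$.

A *condition* is a triple $p=(r,K,\varepsilon)$, where $r\in\mathcal Q$, $K\subseteq S$ is a block, and $\varepsilon>0$ is rational. A condition $(r',K',\varepsilon')$ *extends* $p$ if

$$K\subseteq K',\qquad \varepsilon'\le\varepsilon/2,\qquad |r'-r|\le\varepsilon/2\ \text{ on }\widehat K.$$

The last requirement includes that the rational function $r'-r$ has no pole in $\widehat K$.

We say that $p$ *secures* the box $I\times I'$ if

$$[r(x)-\varepsilon,\,r(x)+\varepsilon]\subseteq\operatorname{int}I'\quad\text{for some }x\in K\cap\operatorname{int}I.$$

A secured box remains secured under extension. Whether $p$ secures a box, and whether $r|_K$ hits it, are decidable, because the first-order theory of the real field is decidable [11].

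**Lemma 10** *Let $p=(r,K,\varepsilon)$ be a condition and $K'$ a block with $K\subseteq K'\subseteq S$. Let $F$ be a finite set of boxes, each of which is hit by $r|_K$ or has a base whose interior meets $K'\setminus K$. Then we can effectively find an extension $(r',K',\varepsilon')$ of $p$ that secures every box of $F$.*

*Proof.* For each $B\in F$ choose a rational point $(x_B,y_B)$ in the interior of $B$ as follows. If $r|_K$ hits $B$, take $x_B\in K$ and $y_B=r(x_B)$. For the set $F'$ of remaining boxes, take pairwise distinct $x_B\in K'\setminus K$. Put

$$r^{(m)}(z)=r(z)+\sum_{B\in F'}\frac{y_B-r(x_B)}{1+m(z-x_B)^2}.$$

For $B\in F'$, let $\delta_B>0$ be the distance from $x_B$ to $K$, which is also its distance to $\widehat K$. On $\widehat K$ the corresponding denominator has modulus at least $m\delta_B^2-1$. Thus $r^{(m)}-r\to0$ uniformly and effectively on $\widehat K$. Also $r^{(m)}(x_B)\to y_B$ for every $B\in F$. Take $r'=r^{(m)}$ with $m$ large, and then take $\varepsilon'$ small. □

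**Lemma 11** *Let $p_t=(r_t,K_t,\varepsilon_t)$ be a recursive sequence of conditions, each extending its predecessor. Suppose that $K_t$ is eventually constant, or that every $L_s$ lies in some $K_t$. Then $h=\lim_t r_t$ is an analytic recursive real-valued function on $\bigcup_tK_t$. An algorithm for $h$ is found effectively from the sequence, and $h$ hits exactly the boxes secured by some $p_t$.*

*Proof.* The series $\sum_{s\ge t}(r_{s+1}-r_s)$ converges uniformly on $\widehat K_t$, with sum bounded by $\varepsilon_t$. Hence $|h-r_t|\le\varepsilon_t$ on $K_t$. As $\varepsilon_t\to0$, Lemma 1(2) gives an algorithm, by the same procedure in both cases.

The sum of the series is holomorphic in the interior of $\widehat K_t$. Every interior point of $\operatorname{dom}h$ is interior to some $K_t$, so $h$ is analytic.

The bound $|h-r_t|\le\varepsilon_t$ shows that secured boxes are hit. Conversely, if $(x,h(x))$ is interior to $B$, then $x$ witnesses that $p_t$ secures $B$ for all large $t$. □

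### 4.5 Diagonal Functions

Fix a recursive enumeration $B_0,B_1,\ldots$ of all boxes. A function has *label* $i\in N$ if it differs from $i$ by at most $1/4$ on $I_0$. A sequence of conditions that starts with $(i,I_0,1/4)$ has a limit with label $i$.

Every presentation of a labelled function contains an example with base in $I_0$ and side shorter than $1/4$, and this example determines the label. Consequently, if $h_i$ has label $i$ and an algorithm computable from $i$, then $\{h_i:i\in N\}\in\mathrm{RealFin}$.

**Lemma 12** *Suppose that $S$ is not a block. There are analytic functions $d_i$, with label $i$ and algorithms computable from $i$, such that the class $\mathcal D_S=\{d_i:\operatorname{dom}d_i=S\}$ satisfies $\mathcal D_S\cup\mathcal Q_S\notin\mathrm{RealEx}$.*

*Proof.* Let $M$ be the $i$-th partial recursive map on finite sequences of boxes. Start with $p_0=(i,I_0,1/4)$ and the empty sequence $\tau$. All terms of $\tau$ will always be secured by the current condition.

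At step $t$, let $p_t=(r,K,\varepsilon)$. Perform one further step of an exhaustive search for both of the following:

- a finite sequence $\rho$ of boxes hit by $r|_S$ such that $M(\tau\rho)$ is a program $A$;
- a conflict box $B$ of $A$ whose base lies in $S\setminus K$.

If the search has not yet succeeded, put $p_{t+1}=(r,K,\varepsilon/2)$.

If it succeeds, choose $s\ge t$ so large that $K'=K\cup L_s$ contains the base of $B$ and $r|_{K'}$ hits all terms of $\rho$. By Lemma 10, find an extension $p_{t+1}$ with block $K'$ that secures $B$ and all terms of $\rho$. Append to $\tau$ first $\rho$, and then every $B_j$ with $j\le t$ that $p_{t+1}$ secures. Restart the search.

Lemma 11 applies whether the number of successes is finite or infinite. Let $d_i$ be the limit.

Suppose now that $M$ is an IIM that infers $\mathcal Q_S$. During any one search, $r$, $K$ and $\tau$ are fixed, and $\tau$ extends to a full presentation of $r|_S$. On that presentation $M$ converges to an algorithm for an extension of $r|_S$. Since $K$ is closed and $K\ne S$, the set $S\setminus K$ contains a segment. So this algorithm has a conflict box with base in $S\setminus K$, and the search succeeds.

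Thus there are infinitely many successes, and $d_i\in\mathcal D_S$. By Lemma 11, the successive sequences $\tau$ form a full presentation of $d_i$. On it, $M$ infinitely often outputs an algorithm having a conflict box that $d_i$ hits. Hence $M$ does not infer $d_i$. □

In the next construction every function is defined on all of $S$, so the construction cannot wait for its opponent. We show that if it stops making progress, then the opposing test reveals the sizes of the gaps of $S$.

**Lemma 13** *There are analytic functions $e_i$ on $S$, with label $i$ and algorithms computable from $i$, such that the following holds. If $\mathcal E_S=\{e_i:i\in N\}$ belongs to $\mathrm{RealRelEx}$, then $S$ has a gap function.*

*Proof.* Regard $i$ as an index of a uniformly r.e. sequence of tests $W_0,W_1,\ldots$. We build conditions $p_t=(r_t,L_t,\varepsilon_t)$, starting with $(i,I_0,1/4)$ and a counter $k=0$.

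At step $t$, examine the finitely many sets enumerated into $W_k$ within $t$ steps. Look for a set $F$ each of whose boxes is hit by $r_t|_{L_t}$ or has a base whose interior meets $L_{t+1}\setminus L_t$. If there is one, use Lemma 10 to let $p_{t+1}$ secure all its boxes, and increase $k$ by one. Otherwise put $p_{t+1}=(r_t,L_{t+1},\varepsilon_t/2)$. Let $e_i$ be the limit given by Lemma 11.

Suppose that $\mathcal E_S\in\mathrm{RealRelEx}$. By Lemma 4 it has a cover $(A_k,W_k)_{k\in N}$. Add to $W_k$ the singletons of all conflict boxes of $A_k$. By soundness, this does not change $\mathrm{Pass}(W_k)$. Let $i$ be an index of the resulting sequence of tests.

In the construction of $e_i$ the counter is bounded, since otherwise $e_i$ would fail every $W_k$. So from some step $t_0$ on, the counter has a fixed value $k$ and $r_t$ is a fixed function $r$. Two facts follow.

(i) $r|_S$ passes $W_k$. Otherwise, for all large $t$, some set already enumerated into $W_k$ would have all its boxes hit by $r|_{L_t}$, and the counter would increase.

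(ii) If $t\ge t_0$ and $\{I\times I'\}$ is enumerated into $W_k$ within $t$ steps, then $S\cap\operatorname{int}I\subseteq L_t$. Otherwise $\operatorname{int}I$ would meet $L_{s+1}\setminus L_s$ for some $s\ge t$, and the counter would increase at step $s$.

Using the finite data $k$, $r$ and $t_0$, we compute a gap function. Given a segment $J$, search simultaneously for:

(α) a set $F\in W_k$ and, for each $B\in F$, a segment $J_B\subseteq J$ over which the graph of $r$ lies in the interior of $B$;

(β) a number $t\ge t_0$ and finitely many boxes whose bases cover $J$ and whose singletons are enumerated into $W_k$ within $t$ steps.

If $r|_J$ fails $W_k$, then (α) succeeds by Lemma 2. If it passes, then by soundness $A_k$ computes a function defined on all of $J$. By the proof of Lemma 1, finitely many members of $\mathrm{Dom}(A_k)$ then cover $J$. Each is the base of a conflict box, so (β) succeeds. Thus the search always terminates.

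Suppose that (α) succeeds first. By (i), $F$ is nonempty and some $J_B$ is disjoint from $S$. Put $\gamma(J)=\min_{B\in F}|J_B|$.

Suppose that (β) succeeds first. If $J\subseteq L_t$, put $\gamma(J)=0$. Otherwise $J\setminus L_t$ has nonempty interior, so we can find a segment $J'\subseteq J\setminus L_t$ in the interior of one of the bases. By (ii), $J'$ is disjoint from $S$. Put $\gamma(J)=|J'|$.

In every case $\gamma(J)$ satisfies Definition 2. □

On some intervals a single function already defeats all reliable learners.

**Lemma 14** *If the domain $S$ is an interval with a finite non-recursive endpoint, then there is an analytic function $w$ on $S$ with $\{w\}\notin\mathrm{RealRelEx}$.*

*Proof.* Start with $(0,I_0,1/4)$. By Lemma 10, let $p_{t+1}$ have block $L_{t+1}$ and secure every $B_j$ with $j\le t$ such that the interior of its base meets $L_{t+1}\setminus L_t$. Let $w$ be the limit. If $\{w\}\in\mathrm{RealRelEx}$, then by Lemma 4, $w$ passes the test of some sound pair $(A,W)$.

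Let $J$ be any segment. By soundness, one of the constants $0$ and $1$ on $J$ fails $W$. We can therefore find $F\in W$ and, for each $B\in F$, a box $B'\subseteq B$ with base in $J$. Let $t$ exceed the indices of all these $B'$.

If $J$ meets $L_t$, then $J$ meets $S$. If it does not, then $J\not\subseteq S$. Indeed, if $J\subseteq S$, each $B'$ would be secured at the first step $s\ge t$ at which $L_{s+1}$ meets the interior of its base, and $w$ would fail $W$. So for every $J$ we can compute a true statement among "$J\cap S\ne\emptyset$" and "$J\not\subseteq S$".

By symmetry, assume that the non-recursive endpoint is the right endpoint $b$. Take a segment $[u,v]\ni b$ with $u$ greater than the left endpoint of $S$, and apply the procedure to its middle third $[u',v']$. The first statement gives $b\in[u',v]$, and the second gives $b\in[u,v']$. Repeating this computes $b$, a contradiction. □

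### 4.6 Union Property

**Theorem 1** *For any class $\mathcal T$ of recursive real-valued functions, the following are equivalent.*

1. *$\mathcal T\in\mathrm{RealRelEx}$.*
2. *$\mathcal T$ has a cover.*
3. *$\mathcal T\subseteq\bigcup_k\mathrm{RealEx}(M_k)$ for a recursive sequence of refuting IIMs, each of which has only one possible conjecture.*
4. *$\mathcal T\subseteq\bigcup_{k\in G}\mathrm{RealEx}(M_k)$ for a recursive sequence of IIMs and a $\Sigma^0_2$ set $G$ such that $M_k$ is reliable for all $k\in G$.*

*The equivalence fails if $\Sigma^0_2$ is replaced by $\Pi^0_2$.*

*Proof.* Lemmas 4 and 5 give (1) ⇔ (2). For (2) ⇒ (3), let $M_k$ output $A_k$ until failure of $W_k$ is detected, and $\bot$ afterwards. The implication (3) ⇒ (4) is immediate.

For (4) ⇒ (2), write $G=\{k:\exists m\,\forall n\,P(k,m,n)\}$ with $P$ recursive. For each $(k,m)$, take a copy of the sequence that Lemma 4 assigns to $M_k$. If an $n$ with $\neg P(k,m,n)$ is found, add $\emptyset$ to every test of this copy. Every resulting pair is sound, because either $M_k$ is reliable or no function passes its test. For each $k\in G$, some copy remains unchanged. Interleaving all copies gives a cover of $\mathcal T$.

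For the last claim, apply Lemma 12 with $S=R$. The set $G=\{i:\operatorname{dom}d_i=R\}$ is $\Pi^0_2$ by Lemma 1. Let $M_i$ conjecture the algorithm for $d_i$, and refute when the target is seen to hit one of its conflict boxes. For $i\in G$, Lemma 2 shows that $M_i$ is refuting and infers $d_i$. But $\mathcal D_R\notin\mathrm{RealRelEx}$. Otherwise Lemma 7 and (4) ⇒ (1) would make $\mathcal D_R\cup\mathcal Q_R$ inferable, contrary to Lemma 12. □

**Theorem 2** *For a domain $S$, the following are equivalent.*

1. *$S$ has type I.*
2. *Every class on $S$ in $\mathrm{RealEx}$ belongs to $\mathrm{RealRelEx}$.*
3. *The union of any two classes on $S$ in $\mathrm{RealEx}$ belongs to $\mathrm{RealEx}$.*

*On every other domain, (3) fails for two classes of analytic functions, one in $\mathrm{RealFin}$ and one in $\mathrm{RealRelEx}$.*

*Proof.* For (1) ⇒ (2), apply Lemma 6(3) with $K=S$, and then Lemma 6(2). Theorem 1 gives (2) ⇒ (3). If $S$ is not a block, then $\mathcal D_S\in\mathrm{RealFin}$ because of its labels, and $\mathcal Q_S\in\mathrm{RealRelEx}$ by Lemma 7. Their union is not in RealEx by Lemma 12. □

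## 5. Comparison of Criteria

We now combine the results of Section 4. The first theorem determines where enumerability implies reliability.

**Theorem 3** *For a domain $S$, the following are equivalent.*

1. *$S$ has a gap function.*
2. *Every class on $S$ in $\mathrm{RealNum!}$ belongs to $\mathrm{RealRelEx}$.*
3. *Every class of analytic functions on $S$ in $\mathrm{RealFin}\cap\mathrm{RealNum!}$ belongs to $\mathrm{RealRelEx}$.*

*Proof.* Lemma 6(2) gives (1) ⇒ (2), and (2) ⇒ (3) is immediate. The class $\mathcal E_S$ is r.e., and it is finitely inferable because of its labels. So Lemma 13 gives (3) ⇒ (1). □

**Theorem 4** *Let $S$ be any domain. A region of Table 1 contains a class on $S$ iff the type of $S$ is listed in that region. In that case it contains a class of analytic functions on $S$. Thus exactly 8, 10 or 12 regions occur, according as $S$ has type I, II or III. No class on $S$ belongs to $\mathrm{RealNum!}\setminus\mathrm{RealEx}$.*

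*Proof.* All the claims of emptiness follow from Theorem 2, Theorem 3 and Lemma 6(1). For the other claims, consider the following classes $\mathcal U$ on $S$.

- $\{0\}$ is r.e. and lies in the first row, by Lemma 8.
- $\mathcal C$ is r.e. and lies in the second row, by Lemma 9.
- For types II and III, $\mathcal D_S$ lies in the third row, by Lemmas 7 and 12 and Theorem 1.
- For type III, $\mathcal E_S$ is r.e. and lies in the third row, by Lemma 13.

Each $\mathcal U$ belongs to RealFin and consists of analytic functions that are at least $-1/4$ on $I_0$.

Adding $\mathcal X$, $\mathcal Y$ or both to $\mathcal U$ does not change its row. It cannot move the class to an earlier row, since the criteria are closed under subclasses. To see that it cannot move it to a later row or out of RealEx, run the refuting IIM of Lemma 8 and switch to an IIM $M$ for $\mathcal U$ if refutation occurs. The combined machine infers the enlarged class, and it is refuting or reliable whenever $M$ is.

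It remains to determine the columns. The class $\mathcal U\cup\mathcal Y$ belongs to RealFin. Indeed, an example with base in $I_0$ and side shorter than $1/4$ shows whether the target is in $\mathcal Y$, and identifies it if so. Otherwise we run the finite learner for $\mathcal U$. By Lemma 8, no class containing $\mathcal X$ belongs to RealFin.

Neither $\mathcal U\cup\mathcal Y$ nor $\mathcal U\cup\mathcal X\cup\mathcal Y$ is r.e., because evaluating their members at a rational point of $I_0$ would enumerate $V$. So these two classes occupy the columns "RealFin only" and "neither". If $\mathcal U$ is r.e., then $\mathcal U$ and $\mathcal U\cup\mathcal X$ occupy the other two columns. This fills every entry of the table. □

**Corollary 1** *Let the domain $S$ be an interval. It has type I iff it is a segment. It has type III iff some finite endpoint is non-recursive, or is rational and does not belong to $S$. If some finite endpoint is non-recursive, then $(\mathrm{RealFin}\cap\mathrm{RealNum!})\setminus\mathrm{RealRelEx}$ contains a class consisting of one analytic function on $S$.*

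*Proof.* The first claim is clear. Every singleton belongs to $\mathrm{RealFin}\cap\mathrm{RealNum!}$. So Lemma 14 gives the last claim, and Theorem 3 shows that a non-recursive endpoint implies type III.

If a rational endpoint is missing from $S$, then some segment has exactly one point outside $S$. No value of $\gamma$ on that segment satisfies Definition 2.

In the remaining case, every finite endpoint is a rational member of $S$ or a recursive irrational. Then $J\subseteq S$ is decidable. When it fails, $J$ extends strictly beyond an endpoint, and a search finds a subsegment of $J$ beyond that endpoint. This gives a gap function. □

For instance, $[0,\infty)$ and $(-\pi,\pi)$ have type II, while $(0,\infty)$ has type III. The last claim of the corollary applies to $(0,b)$ with $b=\sum_{n\in H}2^{-n}$, where $H$ is r.e. but not recursive.

## 6. Conclusion

We have characterized RealRelEx as the closure of RealRefEx under effective unions and settled the two regions left open in [8]. More generally, we have determined the relationship among the five criteria on every domain. Inference in the limit can always be made reliable exactly on blocks, and all enumerable classes are reliably inferable exactly on domains with a gap function.

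Two questions are not answered here. One is to describe all domains on which a single function can fail to be reliably inferable. The other, raised in [8], is to develop refutation in the sense of Mukouchi and Arikawa for real-valued functions.
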